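\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{A.\!}
\newcommand{\Aref}[1]{\textbf{A.\ref{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Learning Only from Losses: Convergence in Law of Actual Play\\
for a Variant of Fictitious Play in Generic Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Fictitious Play (FP), beliefs may converge to a mixed equilibrium while the actions run through ever longer, fully predictable cycles. The standard remedies make players randomize instead of best responding. This paper studies a variant for two-player zero-sum games in which every action is an exact, pure best response to the player's belief. Payoffs are read as winning probabilities and priors are uniformly random. Only the loser of a round updates, by recording the winner's action with an independent exponential weight. In every finite zero-sum game that has a unique equilibrium or a completely mixed one, we show that the law of each player's action $s$ rounds ahead, given the entire present state, is within $s^{-1/4+o(1)}$ of equilibrium in expectation, uniformly in the present time. In almost every zero-sum game the joint action converges in law to the Nash equilibrium, and beliefs about a completely mixed equilibrium have a duality gap with an explicit limit law on the scale $1/t$. The proofs rest on a product-form stationary distribution and on a bound for the density of the beliefs. The density bound holds in all bounded continuous concave-convex games on convex bodies of total dimension $d$, and gives a duality gap of $O(d\log t/t)$ with high probability.
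\end{abstract}

\section{Introduction}
In Fictitious Play (FP) \cite{brown}, each player best responds to the empirical distribution of the opponent's past actions. In a two-player zero-sum game these distributions approach the set of Nash equilibria \cite{robinson}. The actions themselves need not resemble equilibrium play. In matching pennies they form longer and longer runs, and an observer who knows the current beliefs can predict every future move.

Swenson, Kar and Xavier \cite{skx} call convergence of the empirical distributions \emph{weak learning}, and convergence of the period-by-period strategies \emph{strong learning}. They trace the difference to the discontinuity of the best response. Their remedy has two parts. A player best responds only with a vanishing probability, and otherwise samples from their own empirical distribution. Also, only selected rounds are entered into the empirical distributions. They point out that the selection probabilities may be tuned adaptively, and that discarding rounds may slow learning down.

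This paper shows that selective recording can do much of the work while the players keep to exact best responses. Normalize the payoffs to be winning probabilities, and consider the following rule.
\begin{quote}
\emph{Always best respond to your belief. If you win the round, change nothing. If you lose, add the opponent's action to your record with an independent exponential weight.}
\end{quote}
We call this \emph{loss-driven FP}. It has no tuning parameter and uses no tags, regularizer or knowledge of the value.

Our first main contribution is that the actions of loss-driven FP converge in law to equilibrium (Theorem \ref{thm_main}). The next action of an exact best responder is determined by their belief, so strong learning in the one-step sense of \cite{skx} is impossible when there is no pure equilibrium. We prove that it holds with a delay. Even an observer who knows both beliefs at time $t$ can only forecast approximately equilibrium strategies for time $t+s$. The expected error is $s^{-1/4+o(1)}$, \emph{uniformly in $t$}, with a constant depending on the game. This holds under an assumption (\Aref{a_ess}) that covers all games with a unique or a completely mixed equilibrium, and an example shows that the assumption cannot be dropped. In almost every zero-sum game the two players' actions also become independent. The mechanism is explicit: the players' payoff differences eventually follow a Markov chain whose stationary law gives each best-response region exactly its equilibrium probability.

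Our second contribution is a bound on the law of the beliefs that requires no nondegeneracy (Theorem \ref{thm_general}). Let $G$ be the duality gap and $d$ the total dimension of the strategy sets. After $t$ rounds, the belief pair $q$ has density at most
\[
(t+1)^d\,(1-G(q))^t
\]
with respect to the uniform distribution. Thus the gap is $O(d\log t/t)$ with high probability. The bound holds in continuous concave-convex games with payoffs in $[0,1]$. We also combine it with the sampling device of \cite{skx}. This gives up exact best responses, but yields strong learning without delay in every finite zero-sum game, at rate $O(\sqrt{d\log t/t})$ (Corollary \ref{cor_strong}).

All our results concern two-player zero-sum games, and the proofs use both the random prior and the random weights.

\subsection{Related Work}
The difficulty of learning mixed equilibria by best responses is discussed by Jordan \cite{jordan}. Stochastic FP \cite{fk,hs} and the actor-critic process of \cite{lc} obtain convergent strategies by smoothing the best response. The construction of \cite{skx} and the asynchronous FP of \cite{skxl} assume that the ratio of the players' update counts tends to one. In loss-driven FP each player's share of the recorded rounds tends to that player's value. Cai et al.\ \cite{cai} convert average-iterate into last-iterate convergence by playing running averages. Last-iterate rates of order $t^{-1/2}$ are known for other algorithms, even with bandit payoffs, when actions are observed \cite{hait,zhang}. In all these constructions of strong learning, the players randomize their actions or face payoff shocks.

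For classical FP, Robinson's argument gives a gap of $O(t^{-1/d})$ \cite{shapiro}. Karlin's conjectured rate $O(t^{-1/2})$ fails under adversarial tie-breaking \cite{dp} and also without it \cite{wang}, and the polynomial rate can be arbitrarily slow \cite{alw}. Continuous-time FP has rate $O(1/t)$ \cite{harris}, also in concave-convex games \cite{hsorin}. Lazarsfeld et al.\ \cite{lpss} ask whether unregularized variants can match this in discrete time, and prove that optimistic FP does so in $2\times2$ games with a unique interior equilibrium. A greedy variant is studied in \cite{ms}. Regularized optimistic methods attain $O(1/t)$ with only logarithmic dependence on the number of actions \cite{rs}.

Several ingredients come from elsewhere. Learning faster when losing is the principle of Bowling and Veloso \cite{bv}, and emphasizing the opponents one loses to is a heuristic of \cite{vinyals}. Exponential weights on observations are Rubin's Bayesian bootstrap \cite{rubin}. The Hamiltonian structure of continuous-time zero-sum FP is developed in \cite{ovs}. Balancing one-directional moves so as to preserve a Gibbs measure is the idea of event-chain and zig-zag Monte Carlo \cite{mkk,bfr}. Those methods are designed around a given target distribution. Here the target depends on the unknown solution of the game, and the outcomes of play supply the balance.

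Section \ref{sec_prelim} fixes notation and Section \ref{sec_fp} recalls classical FP. Section \ref{sec_lfp} defines loss-driven FP and states the main result. Section \ref{sec_general} proves the density bound in a general setting. Section \ref{sec_apps} applies it to prove the results for finite games, and Section \ref{sec_concl} concludes. The lemmas are collected in the appendix.

\section{Preliminaries}\label{sec_prelim}
\subsection{Setup and Notation}
Let $\Gamma$ be a game with players $i\in\{1,2\}$ and finite action sets $Y_i$. The opponent of $i$ is $-i$. Put $d_i:=|Y_i|-1$ and $d:=d_1+d_2$. Let $\Delta_i$ be the simplex of mixed strategies, and identify actions with its vertices. Player $i$ receives $u_i(y,c)$ for playing $y\in Y_i$ against $c\in Y_{-i}$, and $U_i$ is the bilinear extension. Throughout,
\[
0\le u_i\le 1,\qquad u_1(y,c)+u_2(c,y)=1 .
\]
Every zero-sum game takes this form after an affine change of payoffs. Define the security level and the duality gap by
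\[
\mu_i(p_i):=\min_{p_{-i}}U_i(p_i,p_{-i}),\qquad G(p):=1-\mu_1(p_1)-\mu_2(p_2).
\]
The gap lies in $[0,1]$ and equals the sum of the players' gains from a best deviation. The values $v_i:=\max\mu_i$ satisfy $v_1+v_2=1$, and a maximizer of $\mu_i$ is called \emph{optimal}. The set $NE=\{G=0\}$ of Nash equilibria is the product of the two convex sets of optimal strategies.

An action is \emph{essential} if some optimal strategy uses it. Let $Y_i^*$ be the set of essential actions. Fix an equilibrium $p^*$ with supports $Y_1^*$ and $Y_2^*$, which exists by convexity. We write $x[y]$ for a coordinate of $x$, $|x|$ for the $\ell^1$ norm, and $\dist$ for Euclidean distance. The letter $C$ denotes finite constants that depend only on $\Gamma$.

\subsection{Repeated Play}
Let $a(t)=(a_1(t),a_2(t))$ be the joint action in round $t\ge1$. Let $\F_t$ contain everything that has happened through round $t$, including the players' private random draws. For $s\geq 1$ define
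\[
g_i(t+s\mid t):=\E[a_i(t+s)\mid\F_t]\in\Delta_i ,
\]
and let $g(t+s\mid t)$ be the corresponding pair. Strong learning in the sense of \cite{skx} means that $g(t):=g(t\mid t-1)$ approaches $NE$. We say that a process achieves \emph{strong learning with delay} if
\begin{equation}\label{delay}
\lim_{s\to\infty}\ \sup_{t\ge0}\ \E\,\dist\big(g(t+s\mid t),NE\big)=0 .
\end{equation}
By Jensen's inequality, \eqref{delay} implies that the unconditional law of each player's action approaches the set of optimal strategies. The supremum over $t$ says more: the horizon over which play can be usefully predicted does not grow as learning proceeds.

\section{Fictitious Play}\label{sec_fp}
\subsection{The Classical Process}
Let $\bar q_i(t):=\frac1t\sum_{k\le t}a_i(k)$. In classical FP, $a_i(t+1)$ is a best response to $\bar q_{-i}(t)$. We will use the following robust form of Robinson's theorem.

\begin{theorem}[{\cite[Corollary 5]{lc}}]\label{thm_lc}
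In a finite two-player zero-sum game, suppose each $a_i(t+1)$ is an $\epsilon_t$-best response to $\bar q_{-i}(t)$, where $\epsilon_t\to0$. Then $\dist(\bar q(t),NE)\to0$.
\end{theorem}

\subsection{Weak Convergence}
With a fixed tie-breaking rule, classical FP is deterministic once the first actions are given. Hence $g(t+s\mid t)$ is a pure profile for all $t,s\ge1$, and \eqref{delay} fails in every game without a pure equilibrium. In such games it also fails for any randomized process in which the fraction of rounds with a change of action tends to zero. A process satisfying \eqref{delay} must therefore keep switching actions at a constant rate while its beliefs converge.

\section{Convergence of Play in Loss-Driven Fictitious Play}\label{sec_lfp}
\subsection{The Loss-Driven Variant of FP}
The opponent of player $i$ keeps a record $S_i(t)\in(0,\infty)^{Y_i}$ and holds the belief
\[
q_i(t):=S_i(t)/|S_i(t)| .
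\]
The entries of $S_1(0)$ and $S_2(0)$, and the weights $w(1),w(2),\dots$, are exponential with mean one. The variables $\theta(1),\theta(2),\dots$ are uniform on $[0,1]$. All of these are independent. Round $t\ge1$ proceeds as follows.
\begin{enumerate}
\item Each player $i$ plays a pure best response $a_i(t)$ to $q_{-i}(t-1)$. Ties are broken by a fixed order on $Y_i$.
\item Player 1 wins if $\theta(t)\le u_1(a_1(t),a_2(t))$, and otherwise player 2 wins. Let $X_i(t)$ indicate that $i$ wins.
\item The loser records the winner's action:
\begin{equation}\label{update}
S_i(t)=S_i(t-1)+X_i(t)\,w(t)\,a_i(t),\qquad i=1,2 .
\end{equation}
\end{enumerate}
Let $\ell_i(t):=\sum_{k\le t}X_i(k)$, and let $\F_t$ be generated by $S(0)$ and $(\theta(k),w(k))_{k\le t}$.

A player needs to know only their own payoff function, the opponent's action and who won. The weight may be drawn privately by the loser. If the game has no natural winner, each player can instead update at the ticks of a private Poisson clock whose rate is their current loss $1-u_i$. The sequence of updates then has the same law as above.

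\subsection{Main Result}
We use two assumptions on the game.

\begin{assumption}\label{a_ess}
Every pure best response to an optimal strategy is essential.
\end{assumption}
\begin{assumption}\label{a_gen}
The equilibrium is unique, and no row or column of the matrix $(u_1(y,c))_{y\in Y_1^*,\,c\in Y_2^*}$ contains two equal entries.
\end{assumption}

Assumption \Aref{a_ess} is immediate if some equilibrium is completely mixed. It also holds if the equilibrium is unique, because every zero-sum game has an equilibrium in which each pure best response has positive probability \cite{gt}. In particular \Aref{a_gen} implies \Aref{a_ess}. Assumption \Aref{a_gen} holds for Lebesgue-almost every payoff matrix, and for matching pennies and rock-paper-scissors.

\begin{theorem}\label{thm_main}
Let the players follow loss-driven FP in $\Gamma$.

(i) Under \Aref{a_ess}, the process achieves strong learning with delay. For all $s\ge2$,
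\[
\sup_{t\ge0}\ \E\,\dist\big(g(t+s\mid t),NE\big)\le C\,(\log s)^{d+2}\,s^{-1/4}.
\]

(ii) Under \Aref{a_gen}, for every $(y,c)\in Y_1\times Y_2$,
\[
\lim_{s\to\infty}\ \sup_{t\ge0}\ \E\,\Big|\Prob\big(a(t+s)=(y,c)\mid\F_t\big)-p_1^*[y]\,p_2^*[c]\Big|=0 .
\]

(iii) If \Aref{a_gen} holds, $p^*$ is completely mixed and $d>0$, then $t\,G(q(t))$ converges in law to the Gamma distribution with shape $d$ and scale one.
\end{theorem}

For the beliefs, no assumption on the game is needed.

\begin{cor}\label{cor_rate}
In every finite zero-sum game $\Gamma$ and for every $\delta\in(0,1]$, loss-driven FP satisfies, with probability at least $1-\delta$,
\[
G(q(t))\le\frac{(d+2)\log(t+1)+\log(1/\delta)}{t}\qquad\text{for all }t\ge1 .
\]
Moreover, $\ell_i(t)/t\to v_i$ almost surely.
\end{cor}

Theorem \ref{thm_main}(iii) shows that the order $d/t$ is the true one for this process. Both results are proved in Section \ref{sec_apps}, using the general Theorem \ref{thm_general}.

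\subsection{Examples}
\emph{Matching pennies.} Let player 1 win when the actions match, and put $x_i:=S_i[\mathrm{heads}]-S_i[\mathrm{tails}]$. While player $i$ is winning, $x_i$ moves toward zero by exponential steps. When it crosses zero, the loser switches action and starts to win. By memorylessness, the overshoot is exponential with mean one, whatever the starting point. Play still visits the four joint actions in cyclic order, but the runs have independent geometric lengths of mean two. The phase of the cycle is soon forgotten, and $x_1,x_2$ stay of order one.

\emph{Assumption \Aref{a_ess} cannot be dropped.} Let
\[
u_1=\begin{pmatrix}1/2&1&1/4\\ 1/2&1/4&1\end{pmatrix}.
\]
The first column is the only optimal strategy of player 2. Player 1 is optimal exactly when both rows have probability at least $1/3$. By Corollary \ref{cor_rate}, the total weight recorded on columns 2 and 3 is $o(t)$ almost surely. By the strong law for martingales, so is the number of rounds in which they are recorded. Player 1 changes action only after such rounds. Hence $\inf_t\Prob(a_1(t+s)\ne a_1(t+1))=0$ for each $s$. Since $a_1(t+1)$ is pure and $\F_t$-measurable, the supremum in \eqref{delay} is at least $\sqrt2/3$ for every $s$.

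\section{General Setup}\label{sec_general}
The bound on the beliefs uses only concavity, so we prove it for general strategy sets.

\subsection{Loss-Driven FP on Convex Strategy Sets}
\begin{assumption}\label{a_convex}
Each strategy set $Q_i\subset\R^{d_i}$ is compact and convex with nonempty interior. The payoffs $U_i:Q_i\times Q_{-i}\to[0,1]$ are continuous, concave in the player's own strategy, and sum to one.
\end{assumption}

Define $\mu_i$, $G$ and $d$ as before. Fix Borel maps $b_i:Q_{-i}\to Q_i$ that select best responses. In round $t$ the players choose $a_i(t)=b_i(q_{-i}(t-1))$. Exactly one of them wins, and it is player $i$ with probability $U_i(a_i(t),a_{-i}(t))$. If this is the $k$-th win of player $i$, then
\begin{equation}\label{gen_update}
q_i(t)=(1-\gamma_{i,k})\,q_i(t-1)+\gamma_{i,k}\,a_i(t),\qquad q_{-i}(t)=q_{-i}(t-1).
\end{equation}

\begin{assumption}\label{a_steps}
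The prior $q_i(0)$ is uniform on $Q_i$, and $\gamma_{i,k}$ has the $\mathrm{Beta}(1,d_i+k)$ distribution. These variables are independent of each other and of the draws that decide the winners.
\end{assumption}

The mean step size is $1/(d_i+k+1)$, as in classical FP with $d_i+1$ prior observations.

\subsection{Examples}\label{sec_examples}
\subsubsection{Finite Games}
Take $Q_i=\Delta_i$, viewed in its affine hull. The law of \eqref{update} is unchanged if the weights are drawn in advance as two independent sequences, with $w_{i,k}$ used at the $k$-th win of player $i$. Put
\[
\sigma_{i,k}:=|S_i(0)|+w_{i,1}+\dots+w_{i,k},\qquad \gamma_{i,k}:=w_{i,k}/\sigma_{i,k}.
\]
Then \eqref{update} becomes \eqref{gen_update}. Independent Gamma variables of a common scale have a sum that is independent of their proportions. By induction on $k$, the variables $q_i(0),\gamma_{i,1},\dots,\gamma_{i,k},\sigma_{i,k}$ are therefore independent. The prior and the steps have the laws in \Aref{a_steps}, and $\sigma_{i,k}$ is Gamma with shape $d_i+k+1$.

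\subsubsection{Extensive-Form Games}
In a finite two-player zero-sum game with perfect recall, payoffs are bilinear in the realization plans. These form polytopes whose dimension is at most the size of the game tree \cite{vs}. So \Aref{a_convex} holds with $d$ linear in the size of the tree, although there may be exponentially many pure strategies. One play of the game between the two current best responses decides who updates.

\subsection{General Result}
Densities in this section are taken with respect to the uniform probability measure on $Q_1\times Q_2$, and $0^0=1$.

\begin{theorem}\label{thm_general}
Assume \Aref{a_convex}--\Aref{a_steps}. For $k_1+k_2=t$, the measure $\Prob\big(q(t)\in\cdot\,,\ \ell(t)=(k_1,k_2)\big)$ has density at most
\begin{equation}\label{density}
\binom{t}{k_1}\prod_{i=1}^2\binom{k_i+d_i}{d_i}\mu_i(q_i)^{k_i}.
\end{equation}
Consequently $q(t)$ has density at most $(t+1)^d(1-G(q))^t$, and for $\epsilon\in[0,1]$,
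\begin{equation}\label{tail}
\Prob\big(G(q(t))\ge\epsilon\big)\le(t+1)^d(1-\epsilon)^t .
\end{equation}
\end{theorem}

The proof does not use the minimax theorem. In fact \eqref{tail} implies it, since a positive lower bound on $G$ would contradict \eqref{tail} for large $t$.

\subsection{Proof of Theorem \ref{thm_general}}
\begin{proof}
The pair $(q(t),\ell(t))$ is a Markov chain. We prove \eqref{density} by induction on $t$. The case $t=0$ is \Aref{a_steps}.

Suppose $k_1\ge1$, and consider the mass that reaches $(k_1,k_2)$ through a win of player 1 in round $t$. This step does not change $q_2$. Fix $q_2$ and put $b:=b_1(q_2)$. By the induction hypothesis, the density of this mass before the step, at $q_1=x$, is at most
\[
\binom{t-1}{k_1-1}\binom{k_1-1+d_1}{d_1}\binom{k_2+d_2}{d_2}\mu_2(q_2)^{k_2}\cdot\mu_1(x)^{k_1-1}\,U_1(b,b_2(x)).
\]
By Lemma \ref{lem_step} (see appendix), the step replaces the last two factors by at most $(1+d_1/k_1)\,\mu_1(q_1)^{k_1}$. Since
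\[
\binom{k_1-1+d_1}{d_1}\Big(1+\frac{d_1}{k_1}\Big)=\binom{k_1+d_1}{d_1},
\]
this mass has density at most $\binom{t-1}{k_1-1}$ times the product in \eqref{density}. In the same way, wins of player 2 contribute at most $\binom{t-1}{k_1}$ times that product. Pascal's rule gives \eqref{density}.

Finally, $\binom{k_i+d_i}{d_i}\le(t+1)^{d_i}$. Summing \eqref{density} over $k_1$ gives the bound $(t+1)^d(\mu_1+\mu_2)^t=(t+1)^d(1-G)^t$. Integrating over $\{G\ge\epsilon\}$ gives \eqref{tail}.
\end{proof}

\section{Applications of the General Result}\label{sec_apps}
We now return to the finite game $\Gamma$.

\subsection{Convergence of Beliefs}
\begin{proof}[Proof of Corollary \ref{cor_rate}]
By \eqref{tail}, the stated bound fails at time $t$ with probability at most $\delta(t+1)^{-2}$. These probabilities sum to less than $\delta$. Since $\mu_i\le v_i$, \eqref{density} gives
\[
\Prob(\ell_1(t)=k)\le(t+1)^d\binom tk v_1^kv_2^{t-k}.
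\]
Hoeffding's inequality for the binomial distribution and the Borel--Cantelli lemma now give $\ell_1(t)/t\to v_1$.
\end{proof}

\subsection{The Score Chain}\label{sec_score}
For $y\in Y_i$, define the vector
\[
\delta_i(y):=\big(u_i(y,c)-U_i(y,p^*_{-i})\big)_{c\in Y^*_{-i}} .
\]
If $y$ is essential, then $\delta_i(y)[c]=u_i(y,c)-v_i$. Extend $\delta_i$ linearly to $\R^{Y_i}$ and let $Z_i$ be its image. Put $Z:=Z_1\times Z_2$, and regard each $Z_i$ as a subspace of $Z$. The \emph{scores} at time $t$ are
\[
z_i(t):=\delta_i(S_i(t)),\qquad z(t):=(z_1(t),z_2(t)).
\]
Among the essential actions of player $i$, the best ones against $q_{-i}(t)$ are the minimizing coordinates of $z_{-i}(t)$. For $z\in Z$, let $\alpha_i(z)\in Y_i^*$ be the first minimizing coordinate of $z_{-i}$ in the tie-breaking order, and put
\[
\bar u_i(z):=u_i(\alpha_i(z),\alpha_{-i}(z)),\qquad D_i(z):=\delta_i(\alpha_i(z)).
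\]
The \emph{score chain} moves from $z$ to $z+wD_i(z)$, where the winner $i$ is chosen with probability $\bar u_i(z)$ and $w$ is an independent exponential weight. Let $P$ be its transition operator. As long as all best responses are essential, $z(t)$ follows this chain. Note that $\alpha_i$ and $D_i$ depend only on $z_{-i}$, so a win of player $i$ does not change them.

When $0<v_1<1$, define
\[
H_i(z):=-\min_c z_i[c],\qquad H:=\frac{H_1}{v_1}+\frac{H_2}{v_2}.
\]
Every vector in $Z_i$ is orthogonal to $p^*_{-i}$, which is strictly positive on $Y^*_{-i}$. Hence $H(z)>0$ for $z\ne0$, and by homogeneity $H$ grows at least linearly. Let $\pi$ be the probability measure on $Z$ with Lebesgue density
\begin{equation}\label{gibbs}
\varphi(z)\propto e^{-H(z)} .
\end{equation}
Lemma \ref{lem_stat} shows that $\pi$ is stationary for the score chain. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. Both $P$ and its adjoint $P^*$ are contractions of this space.

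\subsection{Convergence of Play}
\begin{proof}[Proof of Theorem \ref{thm_main}]
By \Aref{a_ess} and compactness, there is $\epsilon_0\in(0,1)$ such that all pure best responses to $q_1$ and $q_2$ are essential whenever $G(q)<\epsilon_0$. For $t_0\ge1$, let $\mathcal B(t_0)$ be the event that $G(q(t))\ge\epsilon_0$ for some $t\ge t_0$. By \eqref{tail},
\begin{equation}\label{bad}
\Prob(\mathcal B(t_0))\le Ce^{-\epsilon_0t_0/2}.
\end{equation}

Suppose first that $v_1\in\{0,1\}$. Then $u_1$ is constant on $Y_1^*\times Y_2^*$, so by Lemma \ref{lem_opt} every strategy supported on $Y_i^*$ is optimal. Under \Aref{a_gen} both supports are then singletons. Parts (i) and (ii) follow from \eqref{bad} with $t_0=s-1$, and (iii) does not apply. From now on let $0<v_1<1$.

Let $(\tilde z(t))_{t\ge t_0}$ be the score chain started at $z(t_0)$ and driven by the same variables $\theta(t),w(t)$. Outside $\mathcal B(t_0)$ we have $\tilde z(t)=z(t)$ and $a(t+1)=\alpha(\tilde z(t))$ for all $t\ge t_0$. By Lemma \ref{lem_start}, the density of $z(t_0)$ with respect to $\pi$ has norm at most $Ct_0^{d+2}$. Densities evolve by the contraction $P^*$. So, by Cauchy--Schwarz,
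\begin{equation}\label{transfer}
\E|f(\tilde z(t))|\le Ct_0^{d+2}\|f\|\qquad\text{for all }t\ge t_0,\ f\in L^2(\pi).
\end{equation}
Given $t\ge0$ and $s\ge2t_0$, put $t':=\max\{t,t_0\}$ and $n:=t+s-1-t'$. Then $n+1\ge s/2$.

\emph{Part (i).} The function $\dist(\cdot,NE)$ is convex and $1$-Lipschitz. Jensen's inequality and the coupling give
\begin{align*}
\E\dist\big(g(t+s\mid t),NE\big)&\le\E\dist\big(\E[a(t+s)\mid\F_{t'}],NE\big)\\
&\le2\,\Prob(\mathcal B(t_0))+\E\dist\big(P^n\alpha(\tilde z(t')),NE\big).
\end{align*}
The strategy $P^n\alpha_i(z)$ is supported on $Y_i^*$, and $\delta_i(P^n\alpha_i)=P^nD_i$. By Lemma \ref{lem_opt},
\[
\dist(P^n\alpha,NE)\le C\big(|P^nD_1|+|P^nD_2|\big).
\]
Lemma \ref{lem_forecast}, \eqref{bad} and \eqref{transfer} now yield
\[
\E\dist\big(g(t+s\mid t),NE\big)\le Ce^{-\epsilon_0t_0/2}+Ct_0^{d+2}s^{-1/4}.
\]
Take $t_0=\lceil(2/\epsilon_0)\log s\rceil$. This satisfies $s\ge2t_0$ for all but finitely many $s$, and those are absorbed into $C$.

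\emph{Part (ii).} Let $f:=\mathbf 1\{\alpha=(y,c)\}-p_1^*[y]p_2^*[c]$. By Lemma \ref{lem_erg}, $f$ has mean zero under $\pi$ and $\|P^nf\|\to0$. Arguing as above, the expectation in (ii) is at most
\[
\Prob(\mathcal B(t_0))+Ct_0^{d+2}\sup_{n\ge s/2-1}\|P^nf\| .
\]
This bound does not depend on $t$. Let $s\to\infty$ and then $t_0\to\infty$.

\emph{Part (iii).} All actions are essential, so $z(t)$ is itself the score chain. By \eqref{transfer} and Lemma \ref{lem_erg}, it converges in law to $\pi$. Here $H_i(z(t))=|S_i(t)|\,(v_i-\mu_i(q_i(t)))$, and hence
\[
t\,G(q(t))=\sum_{i=1}^2\frac{t}{|S_i(t)|}\,H_i(z(t)).
\]
By Corollary \ref{cor_rate} and the strong law, $|S_i(t)|/t\to v_i$ almost surely. The limit law is therefore that of $H$ under $\pi$, which is Gamma with shape $d$ by Lemma \ref{lem_erg}.
\end{proof}

\subsection{Strong Convergence without Delay}
If the players are allowed to randomize, the sampling device of \cite{skx} removes both the delay and assumption \Aref{a_ess}. Put
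\[
r(t):=\min\Big\{1,\sqrt{(d+2)\log(t+1)/t}\Big\}.
\]
Initialize the records as before. In round $t$, let $\beta_i$ be the best response to $q_{-i}(t-1)$, let $\omega_i:=u_i(\beta_i,\beta_{-i})$, and put
\[
\rho_i(t):=\frac{r(t)\,\omega_i}{1+r(t)\,\omega_i}.
\]
Independently of the opponent, player $i$ deliberately plays $\beta_i$ with probability $\rho_i(t)$, and otherwise samples from $q_i(t-1)$. If exactly one player acts deliberately, that player's action is added to the corresponding record with a fresh exponential weight. Otherwise the records are unchanged. As in \cite{skx}, deliberate actions are tagged. Here the tag also carries the weight, and the initial records are public, so both players know both records.

\begin{cor}\label{cor_strong}
In every finite zero-sum game $\Gamma$, this process satisfies $\E\,G(g(t))\le21\,r(t)$ for all $t\ge1$, and $G(g(t))=O(r(t))$ almost surely. In particular $\dist(g(t),NE)\to0$ almost surely.
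\end{cor}
\begin{proof}
Write $r=r(t)$. Player $i$ alone acts deliberately with conditional probability
\[
\frac{r\omega_i}{(1+r\omega_1)(1+r\omega_2)} .
\]
So an update occurs with conditional probability at least $4r/9$, and given an update, it concerns player $i$ with probability $\omega_i$. The records observed at successive updates therefore form a loss-driven FP process. Let $G_k$ be its gap after $k$ updates, and let
\[
\Lambda:=\sup_{k\geq1}\big(kG_k-(d+2)\log(k+1)\big)_+ .
\]
Corollary \ref{cor_rate} gives $\Prob(\Lambda>x)\le e^{-x}$, so $\E\Lambda\le1$.

We have $g_i(t)=\rho_i(t)\beta_i+(1-\rho_i(t))q_i(t-1)$ and $\rho_1(t)+\rho_2(t)\le r$. Hence $G(g(t))\le r+G_L$, where $L$ is the number of updates before round $t$. We may assume $r<1$. Then $t\ge3$ and $tr^2=(d+2)\log(t+1)>2$. On the event $\{L\ge tr/8\}$,
\begin{equation}\label{strongbound}
G(g(t))\le r+\frac{8(tr^2+\Lambda)}{tr}\le(9+4\Lambda)\,r .
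\end{equation}
The update indicators can be coupled to dominate independent Bernoulli variables with means $4r(k)/9$. Since $r(\cdot)$ is nonincreasing, the first $t-1$ of these means sum to at least $tr/4$. Chebyshev's inequality gives $\Prob(L<tr/8)\le16/(tr)\le8r$. Together with \eqref{strongbound}, this proves the bound in expectation. By the strong law, $L\ge tr/8$ for all large $t$ almost surely, which proves the second claim.
\end{proof}

\section{Conclusions}\label{sec_concl}
Exact best responses are compatible with convergence of actual play to a mixed equilibrium, in the delayed sense \eqref{delay}. In zero-sum games satisfying \Aref{a_ess}, it suffices that players start from random priors and record only the rounds they lose, with exponential weights. The same rule gives a duality gap of $O(d\log t/t)$ in every finite zero-sum game.

We do not claim that the exponent $1/4$ in Theorem \ref{thm_main} is sharp, and we have not bounded its constant in terms of the dimension. It also remains open whether part (ii) holds for every game with a unique equilibrium, and whether a comparable rule exists for stochastic games.

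\section*{Appendix: Intermediate Results}

\begin{lemma}\label{lem_step}
Assume \Aref{a_convex}. Fix $i$, $b\in Q_i$ and $k\ge1$, and put $p(x):=U_i(b,b_{-i}(x))$. Consider a measure on $Q_i$ with density at most $\mu_i^{k-1}p$. Its image under the random map $x\mapsto(1-\gamma)x+\gamma b$, with $\gamma\sim\mathrm{Beta}(1,d_i+k)$ independent of $x$, has density at most $(1+d_i/k)\,\mu_i^k$.
\end{lemma}
\begin{proof}
Write $1-\gamma=e^{-s}$, so that $s$ is exponential with rate $d_i+k$. For fixed $s$ the map has Jacobian $e^{-d_is}$. Given $x\in Q_i$, put $x_s:=b+e^s(x-b)$ and $\bar s:=\sup\{s\ge0:x_s\in Q_i\}$. The image density at $x$ is at most
\begin{equation}\label{stepint}
(d_i+k)\int_0^{\bar s}e^{-ks}\mu_i(x_s)^{k-1}p(x_s)\,ds .
\end{equation}
For $0\le s<s+h<\bar s$ we have $x_s=e^{-h}x_{s+h}+(1-e^{-h})b$. Concavity of $U_i$ in its first argument gives
\[
\mu_i(x_s)=U_i\big(x_s,b_{-i}(x_s)\big)\ge e^{-h}\mu_i(x_{s+h})+(1-e^{-h})\,p(x_s).
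\]
So $\phi(s):=e^{-s}\mu_i(x_s)$ is nonnegative and nonincreasing, with $-\phi'(s)\ge e^{-s}p(x_s)$ almost everywhere. The integrand in \eqref{stepint} is thus at most $-(\phi^k)'/k$. Since $\phi^k$ is monotone, the integral is at most $\phi(0)^k/k=\mu_i(x)^k/k$.
\end{proof}

\begin{lemma}\label{lem_opt}
Assume \Aref{a_ess}, and let $\xi\in\Delta_i$ be supported on $Y_i^*$. If $\delta_i(\xi)=0$, then $\xi$ is optimal. In general, $\xi$ is within distance $C|\delta_i(\xi)|$ of an optimal strategy.
\end{lemma}
\begin{proof}
Let $\delta_i(\xi)=0$. Every strategy on the segment from $p_i^*$ to $\xi$ earns exactly $v_i$ against each essential action. Suppose $\xi$ is not optimal. Then at the last optimal point of the segment, some inessential action also holds player $i$ to $v_i$. That action is a best response to an optimal strategy, contrary to \Aref{a_ess}.

Hoffman's error bound \cite{hoffman} states that the distance to the solution set of a feasible system of linear equations and inequalities is at most a constant times the residual. Applied to the system describing the strategies on $Y_i^*$ with $\delta_i(\xi)=0$, which contains $p_i^*$, it gives the second claim.
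\end{proof}

In the remaining lemmas $0<v_1<1$. We let $\zeta_0,\zeta_1,\dots$ be the score chain with $\zeta_0\sim\pi$, and let $W$ be the winner of its first step.

\begin{lemma}\label{lem_stat}
The state $\zeta_1$ has law $\pi$ and is independent of $W$, and $\Prob(W=i)=v_i$. Moreover, there are maps $B_i^\tau:Z\to Z$, $\tau\ge0$, with $B_i^{\tau'}B_i^\tau=B_i^{\tau+\tau'}$, such that the time-reversed chain has transition operator
\begin{equation}\label{reverse}
P^*f(z)=\sum_{i=1}^2v_i\int_0^\infty e^{-\tau}f(B_i^\tau z)\,d\tau .
\end{equation}
\end{lemma}
\begin{proof}
Fix $z$ and $i$, and write $D=D_i(z)$. The action $\alpha_i$ is constant on the line $z+\R D$. Along this line $-H_i$ is a minimum of finitely many affine functions. Wherever it is differentiable, its slope in direction $D$ equals that of any minimizing coordinate, which is $\bar u_i-v_i$. By \eqref{gibbs},
\[
e^{-w}\varphi(z-wD)=\varphi(z)\,e^{-\tau_i(z,w)},\qquad\text{where }\ \tau_i(z,w):=\frac1{v_i}\int_0^w\bar u_i(z-w'D)\,dw'.
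\]
Since $\varphi$ is bounded, $\tau_i(z,w)\to\infty$ as $w\to\infty$.

For fixed $w$, the map $x\mapsto x+wD_i(x)$ translates $x_i$ by an amount that depends only on $x_{-i}$. It is therefore a bijection preserving Lebesgue measure. So the joint density of arriving at $z$ with winner $i$ and weight $w$ is
\[
\varphi(z-wD)\,\bar u_i(z-wD)\,e^{-w}=\varphi(z)\cdot v_i\cdot e^{-\tau_i(z,w)}\,\partial_w\tau_i(z,w).
\]
Thus $\zeta_1$, $W$ and $\tau:=\tau_W(\zeta_1,w)$ are independent, with laws $\pi$, $(v_1,v_2)$ and the exponential law of mean one.

Define $B_i^\tau z:=z-wD$, where $w\ge0$ is the least solution of $\tau_i(z,w)=\tau$. The intervals on which $\tau_i(z,\cdot)$ is constant carry no probability, so $\zeta_0=B_W^\tau\zeta_1$ almost surely. This gives \eqref{reverse}. The semigroup property follows from additivity of the integral defining $\tau_i$.
\end{proof}

The next lemma is a quantitative argument in the spirit of the zero-two law \cite{os}.

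\begin{lemma}\label{lem_reg}
For $n\ge0$, the operator norm of $P^n(I-P)$ on $L^2(\pi)$ is at most $5/\sqrt{n+1}$.
\end{lemma}
\begin{proof}
By \eqref{reverse}, one reversed step applies $B_i^\tau$ with weight $v_ie^{-\tau}d\tau$. Two reversed steps with the same index $i$ apply $B_i^\tau$ with weight $v_i^2\tau e^{-\tau}d\tau$. Both dominate $v_i^2\min\{1,\tau\}e^{-\tau}d\tau$. Summed over $i$, this has total mass $(v_1^2+v_2^2)(1-e^{-1})>1/4$. Hence there is a measure $\nu$ on pairs $(x,z)$, with second marginal $\pi/4$, that is dominated both by the law of $(\zeta_0,\zeta_1)$ and by the law of $(\zeta_0,\zeta_2)$.

Let $f\in L^2(\pi)$ and $f_n:=P^nf$. Given $\zeta_0$, both $f_{n+1}(\zeta_1)$ and $f_n(\zeta_2)$ have conditional mean $f_{n+2}(\zeta_0)$. Therefore
\begin{align*}
\tfrac14\|f_{n+1}-f_n\|^2&\le2\int\big(f_{n+1}(z)-f_{n+2}(x)\big)^2d\nu+2\int\big(f_n(z)-f_{n+2}(x)\big)^2d\nu\\
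&\le2\big(\|f_{n+1}\|^2-\|f_{n+2}\|^2\big)+2\big(\|f_n\|^2-\|f_{n+2}\|^2\big).
\end{align*}
Summing gives $\sum_{n\ge0}\|f_{n+1}-f_n\|^2\le24\|f\|^2$. The terms are nonincreasing because $P$ is a contraction. So the term of index $n$ is at most $24\|f\|^2/(n+1)$.
\end{proof}

\begin{lemma}\label{lem_forecast}
Let $c\in Y^*_{-i}$ and $\phi(z):=D_i(z)[c]$. Then $\|P^n\phi\|\le C(n+1)^{-1/4}$ for all $n\ge0$.
\end{lemma}
\begin{proof}
Put $\psi(z):=z_i[c]$, which lies in $L^2(\pi)$, and $X:=\mathbf 1\{W=i\}$. Let $h\in L^2(\pi)$. A win of player $i$ does not change $\phi$, so Lemma \ref{lem_stat} gives
\[
v_i\langle\phi,h\rangle=\E[X\phi(\zeta_1)h(\zeta_1)]=\E[X\phi(\zeta_0)h(\zeta_1)].
\]
Also $\psi(\zeta_1)-\psi(\zeta_0)=wX\phi(\zeta_0)$, where $w$ has mean one and is independent of $(\zeta_0,X)$. Using stationarity,
\[
\E[X\phi(\zeta_0)h(\zeta_0)]=\E\big[h(\zeta_0)\big(\psi(\zeta_1)-\psi(\zeta_0)\big)\big]=\E\big[\big(h(\zeta_0)-h(\zeta_1)\big)\psi(\zeta_1)\big].
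\]
Combining the two identities,
\[
v_i\langle\phi,h\rangle=\E\Big[\big(h(\zeta_1)-h(\zeta_0)\big)\big(X\phi(\zeta_0)-\psi(\zeta_1)\big)\Big].
\]
Now $|\phi|\le1$ and $\E\big(h(\zeta_1)-h(\zeta_0)\big)^2=2\langle(I-P^*)h,h\rangle$. By Cauchy--Schwarz,
\[
|\langle\phi,h\rangle|\le v_i^{-1}(1+\|\psi\|)\sqrt{2\,\|(I-P^*)h\|\,\|h\|}.
\]
Take $h=(P^*)^nf$ with $\|f\|=1$. The left side is $|\langle P^n\phi,f\rangle|$. By Lemma \ref{lem_reg}, $\|(I-P^*)h\|\le5/\sqrt{n+1}$. Taking the supremum over $f$ completes the proof.
\end{proof}

\begin{lemma}\label{lem_start}
For $t\ge1$, the law of $z(t)$ has a density with respect to $\pi$ whose $L^2(\pi)$ norm is at most $Ct^{d+2}$.
\end{lemma}
\begin{proof}
Use the notation of Section \ref{sec_examples}. The event $\{\ell(t)=(k_1,k_2)\}$, and the value of $q(t)$ on it, are determined by $q(0)$, the draws $\theta$, and the steps $\gamma_{i,k}$ with $k\le k_i$. These are independent of the totals $\sigma_{1,k_1}$ and $\sigma_{2,k_2}$.

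In the coordinates $(\sigma,q_i)=(|S_i|,S_i/|S_i|)$, Lebesgue measure is $\sigma^{d_i}d\sigma/d_i!$ times the uniform probability on $\Delta_i$. Multiplying \eqref{density} by the Gamma densities of the totals, we find that the Lebesgue density of $S(t)$ is at most
\begin{equation}\label{Sdensity}
\sum_{k_1+k_2=t}\binom t{k_1}\prod_{i=1}^2e^{-|S_i|}\,\frac{\big(|S_i|\,\mu_i(q_i)\big)^{k_i}}{k_i!}.
\end{equation}
Let $z$ be the score of $S$. Since $U_i(y,p^*_{-i})\le v_i$ for all $y$,
\[
0\le|S_i|\,\mu_i(q_i)\le v_iR_i,\qquad\text{where }\ R_i:=|S_i|-H_i(z)/v_i .
\]
Put $\eta:=1/(4t)$ and use $R^k/k!\le(1-\eta)^{-k}e^{(1-\eta)R}$. Then \eqref{Sdensity} is at most
\[
(1-\eta)^{-t}e^{-\eta|S|}e^{-(1-\eta)H(z)}\le\tfrac43\,e^{-\eta|S|}e^{-3H(z)/4}.
\]
The linear map $S\mapsto z$ is onto $Z$, and its fibers are affine spaces of dimension at most $d+2$. The integral of $e^{-\eta|S|}$ over any fiber is at most $C\eta^{-(d+2)}$. So $z(t)$ has a Lebesgue density $f\le Ct^{d+2}e^{-3H/4}$, and
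\[
\int_Z f^2/\varphi\le Ct^{2(d+2)}\int_Ze^{-H/2}\le Ct^{2(d+2)}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem_erg}
Assume \Aref{a_gen}. Then $|Y_1^*|=|Y_2^*|=:m$. Under $\pi$, the pair $\alpha$ has law $p_1^*\otimes p_2^*$, and $H$ is a sum of $2(m-1)$ independent exponential variables of mean one. Moreover, $P^nf\to\int f\,d\pi$ in $L^2(\pi)$ for every $f\in L^2(\pi)$.
\end{lemma}
\begin{proof}
\emph{The spaces $Z_i$.} Suppose $\xi\in\R^{Y_i^*}$ and $\delta_i(\xi)=0$. For small $\lambda$, the normalization of $p_i^*+\lambda\xi$ is optimal by Lemma \ref{lem_opt}. By uniqueness, $\xi$ is a multiple of $p_i^*$. So the matrix $(u_1(y,c)-v_1)$ on $Y_1^*\times Y_2^*$ has one-dimensional left and right kernels. It is therefore square, of rank $m-1$. Hence $Z_i$ is the whole hyperplane orthogonal to $p^*_{-i}$, and the vectors $\delta_i(y)$, $y\in Y_i^*$, span it.

The game restricted to $Y_1^*\times Y_2^*$ also has $p^*$ as its only equilibrium. Indeed, if $\xi$ is optimal there, then $\delta_i(\xi)$ is nonnegative and orthogonal to $p^*_{-i}$, hence zero. The remaining claims are trivial if $m=1$, so let $m\ge2$.

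\emph{The law $\pi$.} The components $z_1$ and $z_2$ are independent under $\pi$. On the region of $Z_i$ where coordinate $c$ is minimal, use the coordinates $x_{c'}:=z_i[c']-z_i[c]\ge0$ for $c'\ne c$. There
\[
H_i=\sum_{c'\ne c}p^*_{-i}[c']\,x_{c'} .
\]
The coordinate systems for different $c$ are related by integer matrices with integer inverses, so they define the same volume. The mass of the region is thus proportional to $\prod_{c'\ne c}\big(v_i/p^*_{-i}[c']\big)$, and hence equals $p^*_{-i}[c]$. Given the region, the $m-1$ variables $p^*_{-i}[c']x_{c'}/v_i$ are independent exponentials of mean one, and their sum is $H_i/v_i$.

\emph{Invariant functions.} Let $h\in L^2(\pi)$ satisfy $Ph=h$. Then $\E(h(\zeta_1)-h(\zeta_0))^2=0$. For $y\in Y_i^*$, let $O_{i,y}\subset Z$ be the open set on which $y$ is the unique minimizing coordinate of $z_{-i}$. It is a union of lines in direction $\delta_i(y)$. Far enough back along such a line, the opponent's action maximizes $u_i(y,\cdot)$ over $Y^*_{-i}$, so $\bar u_i\ge v_i>0$. From there one step reaches every later point of the line with positive density. By Fubini's theorem,
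\begin{equation}\label{lineinv}
h\text{ is invariant on }O_{i,y},\text{ up to null sets, under translation by }\R\,\delta_i(y).
\end{equation}

Fix a player $j$ and $y_0\in Y_j^*$. Let $N$ be the support of the distributional derivative of $h$ in direction $\delta_j(y_0)$. By \eqref{lineinv}, $N$ does not meet $O_{j,y_0}$. Derivatives commute with translations, so each set $N\cap O_{i,y}$ is invariant under translation by $\R\,\delta_i(y)$.

Suppose $N$ contains a point at which both components have unique minimizers. From that point, let the players alternate the moves $z\mapsto z+wD_i(z)$. Choose the weight of the $k$-th move in $[1,1+2^{-k}]$ so that the minimizers stay unique. This is possible because each $\delta_i(y)$, $y\in Y_i^*$, has distinct coordinates by \Aref{a_gen}. The resulting sequence stays in $N$, so player $j$ never uses $y_0$.

On the other hand, let $\bar q_i(k)$ be the unweighted histogram of the first $k$ moves of player $i$. After those moves, $z_i=k\,\delta_i(\bar q_i(k))+O(1)$, and one further move changes this by $O(1)$. So the $(k+1)$-th action of each player is an $O(1/k)$-best response to $\bar q_{-i}(k)$ in the restricted game. Theorem \ref{thm_lc} gives $\bar q_j(k)[y_0]\to p_j^*[y_0]>0$, a contradiction.

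The directions $\delta_j(y_0)$ span $Z$. Hence $h$ is almost everywhere equal to a constant $h_{y,c}$ on each convex open set $O_{1,y}\cap O_{2,c}$. For $c\ne c'$, the sets $O_{2,c}$ and $O_{2,c'}$ share a facet, and $\delta_1(y)$ is transversal to it by \Aref{a_gen}. So \eqref{lineinv} gives $h_{y,c}=h_{y,c'}$. In the same way $h_{y,c}=h_{y',c}$, and $h$ is constant.

\emph{Convergence.} Since $P$ is a contraction, $L^2(\pi)$ is the orthogonal sum of $\ker(I-P)$ and the closure of the range of $I-P$. The first summand consists of the constants. On the second, $P^nf\to0$ by Lemma \ref{lem_reg}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{brown} G.~W. Brown. Iterative solution of games by fictitious play. In \emph{Activity Analysis of Production and Allocation}, Wiley, 1951.
\bibitem{robinson} J.~Robinson. An iterative method of solving a game. \emph{Ann. of Math.} 54, 1951.
\bibitem{skx} B.~Swenson, S.~Kar and J.~Xavier. From weak learning to strong learning in fictitious play type algorithms. arXiv:1504.04920, 2015.
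\bibitem{jordan} J.~S. Jordan. Three problems in learning mixed-strategy Nash equilibria. \emph{Games Econom. Behav.} 5, 1993.
\bibitem{fk} D.~Fudenberg and D.~M. Kreps. Learning mixed equilibria. \emph{Games Econom. Behav.} 5, 1993.
\bibitem{hs} J.~Hofbauer and W.~H. Sandholm. On the global convergence of stochastic fictitious play. \emph{Econometrica} 70, 2002.
\bibitem{lc} D.~S. Leslie and E.~J. Collins. Generalised weakened fictitious play. \emph{Games Econom. Behav.} 56, 2006.
\bibitem{skxl} B.~Swenson, S.~Kar, J.~Xavier and D.~S. Leslie. Robustness properties in fictitious-play-type algorithms. arXiv:1609.08830, 2016.
\bibitem{cai} Y.~Cai, H.~Luo, C.-Y. Wei and W.~Zheng. From average-iterate to last-iterate convergence in games: a reduction and its applications. arXiv:2506.03464, 2025.
\bibitem{hait} S.~Hait, P.~Li, H.~Luo and M.~Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
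\bibitem{zhang} Y.~Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.
\bibitem{shapiro} H.~N. Shapiro. Note on a computation method in the theory of games. \emph{Comm. Pure Appl. Math.} 11, 1958.
\bibitem{dp} C.~Daskalakis and Q.~Pan. A counter-example to Karlin's strong conjecture for fictitious play. \emph{FOCS}, 2014.
\bibitem{wang} Y.~Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.
\bibitem{alw} J.~Abernethy, J.~Lazarsfeld and A.~Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.
\bibitem{harris} C.~Harris. On the rate of convergence of continuous-time fictitious play. \emph{Games Econom. Behav.} 22, 1998.
\bibitem{hsorin} J.~Hofbauer and S.~Sorin. Best response dynamics for continuous zero-sum games. \emph{Discrete Contin. Dyn. Syst. Ser. B} 6, 2006.
\bibitem{lpss} J.~Lazarsfeld, G.~Piliouras, R.~Sim and S.~Skoulakis. Optimism without regularization: constant regret in zero-sum games. arXiv:2506.16736, 2025.
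\bibitem{ms} E.~Markakis and C.~Santorinaios. Do not discretize, optimize: almost greedy fictitious play. arXiv:2606.12149, 2026.
\bibitem{rs} A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with predictable sequences. arXiv:1311.1869, 2013.
\bibitem{bv} M.~Bowling and M.~Veloso. Multiagent learning using a variable learning rate. \emph{Artificial Intelligence} 136, 2002.
\bibitem{vinyals} O.~Vinyals et al. Grandmaster level in StarCraft II using multi-agent reinforcement learning. \emph{Nature} 575, 2019.
\bibitem{rubin} D.~B. Rubin. The Bayesian bootstrap. \emph{Ann. Statist.} 9, 1981.
\bibitem{ovs} G.~Ostrovski and S.~van Strien. Piecewise linear Hamiltonian flows associated to zero-sum games: transition combinatorics and questions on ergodicity. \emph{Regul. Chaotic Dyn.} 16, 2011.
\bibitem{mkk} M.~Michel, S.~C. Kapfer and W.~Krauth. Generalized event-chain Monte Carlo: constructing rejection-free global-balance algorithms from infinitesimal steps. \emph{J. Chem. Phys.} 140, 2014.
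\bibitem{bfr} J.~Bierkens, P.~Fearnhead and G.~Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.} 47, 2019.
\bibitem{gt} A.~J. Goldman and A.~W. Tucker. Theory of linear programming. In \emph{Linear Inequalities and Related Systems}, Princeton University Press, 1956.
\bibitem{vs} B.~von Stengel. Efficient computation of behavior strategies. \emph{Games Econom. Behav.} 14, 1996.
\bibitem{hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{os} D.~Ornstein and L.~Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. \emph{Ann. Math. Statist.} 41, 1970.
\end{thebibliography}

\end{document}
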